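# Estimating an Extreme Bayesian Network up to Scalings: Optimal Rates from Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive max-linear models describe how extreme shocks spread through a directed acyclic graph. When the margins are unknown, their coefficients are estimated from the ranks of $k$ exceedances at the rate $k^{-1/2}$. We show that this rate is imposed only by the tail index and the scalings of the innovations, which account for $d$ parameters in a network with $d$ nodes. All remaining parameters can be estimated at the rate $k^{-3/2}$, and an edge can be distinguished from an indirect path when their weights differ by little more than $k^{-2}$. Under the usual second order condition with exponent $\rho$, the resulting rates are $n^{-\rho/(1+2\rho)}$, $n^{-3\rho/(3+2\rho)}$ and $n^{-2\rho/(2+\rho)}$. We prove that all three are minimax optimal, without logarithmic factors. The estimation results allow for hidden nodes.

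*AMS 2020 Subject Classifications:* primary: 62G32, 62C20; secondary: 62H22, 60G70

*Keywords:* directed acyclic graph, extreme value statistics, minimax rate, rank statistics, recursive max-linear model, structure learning.

## 1 Introduction

When a flood or a financial loss spreads through a network, one wants to know along which edges it travels and how strongly. The recursive max-linear (ML) model of Gissibl and Klüppelberg (2018) encodes both in a matrix of coefficients. Extremes are scarce and marginal distributions are unknown, so in practice this matrix is estimated from the ranks of the $k$ largest among $n$ observations. We ask how much these ranks can reveal.

Klüppelberg and Krali (2021) recover a causal order and the coefficients from scalings of maxima of components. They prove asymptotic normality at the rate $k^{-1/2}$ for standardized margins, and use ranks in their applications. The same rate appears for the rank-based estimators of Einmahl et al. (2012, 2018), Boulin and Bücher (2025), and Bücher and Krali (2026). Drees and Huang (1998) show that it is optimal for the bivariate stable tail dependence function. Li and Castro-Camilo (2026) give conditions under which the minimum DAG of a fixed model is recovered consistently.

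Faster rates are known when the data are observed on the scale on which the structural equations hold. Ratios of components can then be used; see Gissibl et al. (2021), Buck and Klüppelberg (2021), and Routh (2026). Zhang et al. (2023) obtain minimax bounds for linear factor models on that scale, with known tail index. These methods do not survive an unknown transformation of the margins.

We show that ranks carry far more information than the rate $k^{-1/2}$ suggests. The standardized coefficients mix the structural equations with the tails of the innovations. We call a change of these tails a *rescaling*, and obtain the following picture.

| Target | Error with $k$ exceedances | Minimax rate | $\rho=1$ |
|---|---|---|---|
| A standardized coefficient | $k^{-1/2}$ | $n^{-\rho/(1+2\rho)}$ | $n^{-1/3}$ |
| The coefficient matrix up to rescaling | $k^{-3/2}$ | $n^{-3\rho/(3+2\rho)}$ | $n^{-3/5}$ |
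| The smallest detectable margin of an edge | $k^{-2}$ | $n^{-2\rho/(2+\rho)}$ | $n^{-2/3}$ |

The first rate is classical; to our knowledge the other two are new. The case $\rho=1$ includes Fréchet innovations, and there both new rates beat $n^{-1/2}$ with a vanishing fraction of the sample. Theorem 2 characterizes which smooth functionals have the first rate and which the second, and one estimator attains both. For a complete DAG on 30 nodes, 405 of the 435 parameters have the second rate.

The reason is geometric. A shock appears at two nodes with logarithmic ranks that differ by a constant. Following such translations around a loop gives a translation of one node's scale. An error in the estimated scale conjugates all these translations by the same map, which preserves the ratio of their lengths. This is the invariance behind Poincaré's rotation number (Katok and Hasselblatt, 1995, Chapter 11).

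Several other ideas are borrowed. We fit transformations of the margins in the spirit of Breiman and Friedman (1985), and remove their error by sample splitting as in Bickel (1982) and Chernozhukov et al. (2018). The lower bound for the first rate follows Hall and Welsh (1984). Our reduction to rank statistics adapts a Ramsey argument of Moran et al. (1985).

Section 2 introduces the model. Section 3 identifies the coefficients up to rescaling, and Section 4 estimates them. The minimax rates are established in Section 5. Section 6 treats structure learning.

## 2 Preliminaries

### 2.1 Recursive Max-linear Models

Consider a DAG on $\{1,\dots,d\}$, with parents $\mathrm{pa}(i)$, ancestors $\mathrm{an}(i)$ and descendants $\mathrm{de}(i)$. A recursive ML vector with independent innovations $Z_j$ satisfies

$$X_i=\bigvee_{j\in \mathrm{pa}(i)}c_{ij}X_j\vee c_{ii}Z_i=\bigvee_{j}a_{ij}Z_j .$$

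More generally, we let $A=(a_{ij})$ be a nonnegative $d\times D$ matrix, which covers networks with hidden nodes. If $\mathbb P(Z_j>z)\sim\sigma_jz^{-\alpha}$, the tail dependence of $X$ is determined by the matrix $B$ with entries

$$b_{ij}=\frac{\sigma_ja_{ij}^{\alpha}}{\sum_l\sigma_la_{il}^{\alpha}}. \tag{2.1}$$

For $\alpha=2$ and $\sigma_j=1$ this is the matrix $A^2$ of Klüppelberg and Krali (2021).

Let $S=\{(i,j):b_{ij}>0\}$ be the support. In the recursive case, $(i,j)\in S$ means that $j=i$ or $j\in\mathrm{an}(i)$. For $l\in\mathrm{de}(j)\cap\mathrm{an}(i)$ put

$$\Delta_{ilj}=\log\frac{b_{ij}b_{ll}}{b_{il}b_{lj}}.$$

We use two facts from Gissibl and Klüppelberg (2018, Sections 4 and 5). A matrix with such a support comes from a recursive model if and only if all $\Delta_{ilj}\ge0$. The *minimum ML DAG*, the smallest DAG representing the model, contains $j\to i$ if and only if $j\in\mathrm{an}(i)$ and $\Delta_{ilj}>0$ for all $l\in\mathrm{de}(j)\cap\mathrm{an}(i)$.

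### 2.2 Multivariate Regular Variation

Let $X$ have continuous marginal distribution functions $F_i$, and put $U_i=1-F_i(X_i)$. The stable tail dependence function associated with $B$ is

$$\ell_B(u)=\sum_{j=1}^D\max_i b_{ij}u_i .$$

For $\alpha=2$ and standardized margins, $\ell_B(u)$ is the squared scaling of $\max_i\sqrt{u_i}X_i$.

Fix $\rho,L>0$ and $t_0\in(0,1/D]$, and let $\|\cdot\|$ be the maximum norm. We denote by $\mathcal P(B)$ the class of all laws with continuous margins such that

$$\big|\mathbb P(U_i\le u_i\text{ for some }i)-\ell_B(u)\big|\le L\|u\|^{1+\rho},\qquad u\in[0,t_0]^d. \tag{2.2}$$

This is the standard second order condition. It restricts only the tail of the copula, and the structural equations need not hold exactly. For Fréchet innovations the probability equals $1-\exp\{-\ell_B(-\log(1-u))\}$, so (2.2) holds with $\rho=1$ and a suitable $L$.

Let $\mathcal B_S$ be the set of nonnegative matrices with support $S$, row sums one and no two proportional columns. It is open in an affine space of dimension $|S|-d$. By uniqueness of the spectral measure, $\ell_B$ determines $B$ up to the order of its columns. When $S$ is an ancestral relation, the recursive matrices form a subset of $\mathcal B_S$ with nonempty interior.

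**Assumptions:**

- (A1) The bipartite graph on rows and columns with edge set $S$ is connected.
- (A2) $\mathcal K\subset\mathcal B_S$ is compact, and no two of its members differ only by a column permutation.
- (A3) The observations are i.i.d. with a law in $\mathcal P(B)$ for some $B\in\mathcal K$.

All $O_P$ statements are uniform over the laws in (A3). To prove them it suffices, by compactness, to consider sequences of laws with $B=B_n\to B^0\in\mathcal K$. Constants $c,C$ may then depend on $B^0$. We write

$$\eta=(k/n)^\rho,\qquad k_n(\nu)=\lceil n^{\rho/(\nu+\rho)}\rceil,\qquad \delta_n(\nu)=n^{-\nu\rho/(\nu+\rho)}.$$

For $k=k_n(\nu)$, both $k^{-\nu}$ and $\eta$ are of order $\delta_n(\nu)$.

## 3 Identification up to Rescaling

**Definition 1.** For $\beta>0$ and $\sigma\in(0,\infty)^D$, the *rescaling* $B^{\beta,\sigma}$ is obtained by normalizing the rows of $(\sigma_jb_{ij}^\beta)$. A differentiable functional $\psi$ is *scale-free at $B$* if the derivative of $(\beta,\sigma)\mapsto\psi(B^{\beta,\sigma})$ vanishes at $(1,\mathbf 1)$.

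By (2.1), rescalings are exactly the changes of $B$ caused by changing the tails of the innovations while keeping $A$ fixed. Thus $B$ up to rescaling is all that the tail dependence says about the structural equations when the innovations are unknown.

**Definition 2.** A *step* is a triple $e=(i,j,i')$ with $i\ne i'$ and $(i,j),(i',j)\in S$. It leads from row $i$ to row $i'$ and has weight $w_e=\log(b_{ij}/b_{i'j})$. A *loop* $p$ is a sequence of consecutive steps from row 1 back to row 1, and $\theta(p)=\sum_{e\in p}w_e$.

Fix a spanning tree of the graph in (A1). It omits $q=|S|-d-D+1$ edges $(i_a,j_a)$. Let $p_a$ be the loop that follows the tree from row 1 to row $i_a$, passes to column $j_a$, and returns along the tree. Put $\theta_a=\theta(p_a)$ and $\theta(B)=(\theta_1,\dots,\theta_q)$. Each $\theta_a$ is $\log b_{i_aj_a}$ plus a signed sum of logarithms of tree entries.

**Lemma 1.** *Let $B,B'\in\mathcal B_S$. Then $B'$ is a rescaling of $B$ if and only if $\theta(B')=\beta\theta(B)$ for some $\beta>0$.*

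*Proof.* Row and column factors cancel along loops, which gives necessity. Conversely, choose $x_i,y_j$ such that $\log b'_{ij}-\beta\log b_{ij}=x_i+y_j$ on the edges of the tree. The equation $\theta_a(B')=\beta\theta_a(B)$ extends this identity to $(i_a,j_a)$. ∎

If $\theta(B)\neq0$, the rescalings of $B$ therefore form a manifold of dimension $D$. The other $q-1$ parameters are the ratios of the $\theta_a$.

**Example 1.** The dietary network of Klüppelberg and Krali (2021) is complete on four nodes. Two of its six parameters are scale-free, for instance $\Delta_{124}/\Delta_{234}$ and

$$\frac{\Delta_{123}}{\Delta_{234}}=\frac{\log\{a_{13}a_{22}/(a_{12}a_{23})\}}{\log\{a_{24}a_{33}/(a_{23}a_{34})\}} .$$

Their estimate gives $\Delta_{123}\approx-0.06$. Whether $3\to1$ belongs to the minimum DAG is thus a question about a margin close to zero. Their portfolio network has 17 parameters, of which 10 are scale-free.

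We now show that the ratios can be computed on an arbitrary scale. Define the Lipschitz probability densities

$$f_0(x)=(1-|x|)_+,\qquad f_\theta(x)=\int_0^1f_0(x-t\theta)\,dt.$$

Let $g_1,\dots,g_d$ be right-continuous step functions with finitely many jumps, and let $\gamma_e$ be real numbers. For a step $e=(i,j,i')$ put

$$\varrho_e(x)=g_{i'}(x+w_e)-g_i(x)-\gamma_e .$$

Write $v_{p,e}$ for the total weight of the steps preceding $e$ in $p$. For $p,p'\in\{p_1,\dots,p_q\}$ define

$$\Gamma(p,p')=\sum_{e\in p}\Big\{\gamma_e+\int f_{\theta(p')}(x-v_{p,e})\,\varrho_e(x)\,dx\Big\}. \tag{3.1}$$

**Proposition 1.** *For every choice of $g$ and $\gamma$, we have $\theta(p')\,\Gamma(p,p')=\theta(p)\,\Gamma(p',p)$.*

*Proof.* The $\gamma_e$ cancel in (3.1). After substituting $x+v_{p,e}$ for $x$, the sum telescopes to

$$\int f_{\theta(p')}(x)\{g_1(x+\theta(p))-g_1(x)\}\,dx=\theta(p)\int\!\int_0^1\!\int_0^1 f_0\big(z-t\theta(p)-t'\theta(p')\big)\,dt\,dt'\,dg_1(z).$$

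The equality is immediate when $g_1$ has one jump, and follows in general by linearity. The triple integral is symmetric in $p$ and $p'$. ∎

## 4 Statistical Theory for the Ranks

We shall choose $g$ from the data so that the residuals $\varrho_e$ are of order $k^{-1}$. Averaging them over $k$ new exceedances then estimates (3.1) with an error of order $k^{-3/2}$.

Throughout, $k\to\infty$ and $k/n\to0$. Let $R_{mi}$ be the rank of $X_{mi}$ among $X_{1i},\dots,X_{ni}$, the largest value having rank one. The proofs use the unobserved variables $Y_{mi}=\log(nU_{mi}/k)$. Put

$$H=3+2\max_{B\in\mathcal K}\max_a\sum_{e\in p_a}|w_e| .$$

### 4.1 Assigning Extremes to Innovations

Let $\mu_B$ be the sum over $j$ of the images of the measure $e^v\,dv$ under $v\mapsto(v-\log b_{ij})_{i\le d}$, where $-\log0=\infty$. We call the $j$-th curve *ray $j$*. The set where $y_i\le\log u_i$ for some $i$ has measure $\ell_B(u)$.

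A *box* is a product of intervals, at least one of which is bounded above. By inclusion and exclusion, $\mu_B(Q)$ is a signed sum of at most $2^d$ values of $\ell_B$. The same expansion and (2.2) give

$$n\mathbb P(Y\in Q)=k\mu_B(Q)+O(k\eta), \tag{4.1}$$

uniformly over boxes $Q$ whose finite endpoints are bounded.

Partition $(-3H,3H]$ into finitely many intervals $I$ of length at most $\varepsilon$. For $(i,j)\in S$, let $Q_{ij}(I)$ be the box defined by

- $y_i\in I$;
- $y_l\in I+\log(b^0_{ij}/b^0_{lj})+(-\varepsilon,\varepsilon]$ if $l\ne i$ and $b^0_{lj}>0$;
- $y_l>1/\varepsilon$ if $b^0_{lj}=0$.

Let $T_{ij}=\bigcup_IQ_{ij}(I)$. On $T_{ij}$, the vector $(e^{y_i-y_l})_l$ is within $O(\varepsilon)$ of $(b^0_{lj}/b^0_{ij})_l$. Since no two columns are proportional, we can fix a small $\varepsilon$ with the following properties. For each $i$ the sets $T_{ij}$ are disjoint. For all $B$ near $B^0$, the box $Q_{ij}(I)$ contains the part of ray $j$ with $y_i\in I$ and meets no other ray.

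**Lemma 2.** *Let $e=(i,j,i')$ be a step. The following hold uniformly in intervals $I\subseteq(-3H,3H]$ and $z\in\mathbb R$.*

*(a) Both $n\mathbb P(Y\in T_{ij},\,Y_i\in I)$ and $n\mathbb P(Y\in T_{ij},\,Y_i\in I,\,Y_{i'}\in I+w_e)$ equal $kb_{ij}\int_Ie^x\,dx+O(k\eta)$.*

*(b) $n\mathbb P(Y\in T_{ij},\ z\text{ lies between }Y_{i'}\text{ and }Y_i+w_e)=O(k\eta)$, and*

$$n\mathbb E\big[\mathbf 1\{Y\in T_{ij}\}\,|Y_{i'}-Y_i-w_e|\big]=O(k\eta).$$

*(c) $n\mathbb P\big(Y_i\in(-3H,3H],\ Y\notin\bigcup_jT_{ij}\big)=O(k\eta)$.*

*Proof.* Each event is a disjoint union of a bounded number of boxes, so (4.1) applies. On ray $j$ we have $y_{i'}=y_i+w_e$, and $y_i$ has density $b_{ij}e^{y_i}$. This gives (a), and shows that the sets in (b) and (c) have measure zero. The bound on the expectation follows by integrating over $z$, which ranges over a bounded set. ∎

The empirical counterpart of the squared scalings is

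$$\hat\ell(u)=\frac1k\,\#\{m:R_{mi}\le ku_i\text{ for some }i\}.$$

Let $\tilde B$ minimize $\sup_{u\in[0,1]^d}|\hat\ell(u)-\ell_{B'}(u)|$ over $B'\in\mathcal K$, where $\hat\ell$ is computed with $k_n(1/2)$ exceedances. Quantities computed from $\tilde B$ carry a tilde.

The *label* of observation $m$ is the index of the column of $\tilde B$ that makes the smallest angle with $(1/R_{ml})_{l\le d}$. Let $M_{ij}$ be the set of all $m$ with label $j$ and $|\log(R_{mi}/k)|\le2H$.

**Lemma 3.** *We have $\tilde B-B=O_P(\delta_n(1/2))$. If $k\eta\to0$, then with probability tending to one, for all $(i,j)\in S$,*

$$\{m:Y_m\in T_{ij},\ |Y_{mi}|\le H\}\subseteq M_{ij}\subseteq\{m:Y_m\in T_{ij}\}. \tag{4.2}$$

*Proof.* For a VC class of sets contained in a set of probability $\pi$, the supremum of the centred counts has expectation at most $C\sqrt{n\pi}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Hence, uniformly for bounded $u$,

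$$\frac1k\,\#\{m:U_{mi}\le ku_i/n\text{ for some }i\}=\frac nk\,\mathbb P(U_i\le ku_i/n\text{ for some }i)+O_P(k^{-1/2}).$$

Taking one coordinate at a time shows that, for every fixed $C$,

$$\max_{m:\,Y_{mi}\le C}\big|R_{mi}/k-e^{Y_{mi}}\big|=O_P(k^{-1/2}). \tag{4.3}$$

Substitute the marginal order statistics for $ku_i/n$. Then (2.2) and the Lipschitz continuity of $\ell_B$ give $\sup|\hat\ell-\ell_B|=O_P(k^{-1/2}+\eta)$. Consequently $\sup|\ell_{\tilde B}-\ell_B|=O_P(\delta_n(1/2))$, and $\tilde B\to B^0$ in probability by (A2).

For $B'$ near $B^0$ we have $\mu_{B'}(Q_{ij}(I))=b'_{ij}\int_Ie^xdx$. The left side is a signed sum of values of the homogeneous function $\ell_{B'}$. Thus $\|\tilde B-B\|\le C\sup|\ell_{\tilde B}-\ell_B|$ with probability tending to one, which proves the first claim.

If $Y_m\in T_{ij}$, then (4.3) and monotonicity of the ranks show that $(R_{mi}/R_{ml})_l$ is within $O(\varepsilon)+o_P(1)$ of $(b^0_{lj}/b^0_{ij})_l$, uniformly in $m$. For small $\varepsilon$, all such observations therefore receive label $j$. By Lemma 2(c), with probability tending to one every observation with $Y_{mi}\in(-3H,3H]$ lies in some $T_{ij}$. Together with (4.3), this gives (4.2). ∎

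**Remark 1.** The support need not be known. Suppose $\mathcal K$ is a finite union of sets as in (A2), with different $S$ and $D$, and no two members are column permutations of each other. The corresponding sets of functions $\ell_B$ are compact and disjoint, so $\tilde B$ selects the correct one with probability tending to one. In particular, none of our upper bounds requires a causal order.

### 4.2 Estimating the ML Coefficient Matrix

Assume that $\theta(B)\ne0$ on $\mathcal K$. We split the data into two halves, which does not affect rates. Each half has size $n$, and a prime marks the second. Let $X_{(r)i}$ be the $r$-th largest value of component $i$ in the first half, and put $r_0=\lceil ke^{-5H}\rceil$ and $r_1=\lfloor ke^{5H}\rfloor$.

**Algorithm 1** (Estimation of $B$).

1. Compute $\tilde B$ from the first half, and use it to form the sets $M_{ij}$ and $M'_{ij}$ in the two halves. Let $*$ be an index $a$ that maximizes $|\tilde\theta_a|$.

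2. Write $G_i(x)=\sum_{r_0<r\le r_1}\xi_{ir}\mathbf 1\{x\le X_{(r)i}\}$. Choose $\xi$ and $\gamma$ to minimize the convex function
$$\sum_{e=(i,j,i')}\ \sum_{m\in M_{ij}}\{G_{i'}(X_{mi'})-G_i(X_{mi})-\gamma_e\}^2+k^2\sum_{i,r}\xi_{ir}^4 \tag{4.4}$$
subject to $\sum_{e\in p_*}\gamma_e=1$. Here $e$ runs through the steps of $p_1,\dots,p_q$.

3. With $\hat\varrho_{em}=G_{i'}(X'_{mi'})-G_i(X'_{mi})-\gamma_e$, compute
$$\hat\Gamma(p,p')=\sum_{e=(i,j,i')\in p}\Big\{\gamma_e+\sum_{m\in M'_{ij}}\frac{f_{\tilde\theta(p')}\big(\log(R'_{mi}/k)-\tilde v_{p,e}\big)}{\tilde b_{ij}R'_{mi}}\,\hat\varrho_{em}\Big\}.$$

4. Put $\hat\kappa_a=\hat\Gamma(p_a,p_*)/\hat\Gamma(p_*,p_a)$. For every $a$, multiply the entry $(i_a,j_a)$ of $\tilde B$ by $\exp(\tilde\theta_*\hat\kappa_a-\tilde\theta_a)$. Normalize the rows and call the result $\hat B$.

The algorithm uses only the ranks in the pooled sample. Where it is undefined, its output may be set arbitrarily.

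For the rest of this section let $k=O(k_n(3/2))$, so that $\eta=O(k^{-3/2})$. With probability tending to one, $*$ is an index with $\theta_*(B^0)\ne0$. There are finitely many indices, so we may treat it as fixed.

Let $Y_{(r)i}$ be the $r$-th smallest of the $Y_{mi}$, and put

$$g_i(y)=\sum_{r_0<r\le r_1}\xi_{ir}\mathbf 1\{y\ge Y_{(r)i}\}.$$

Almost surely, $G_i(X_{mi})=g_i(Y_{mi})$ in both halves. We define $\varrho_e$ and $\Gamma$ with these $g_i$ and the fitted $\gamma_e$.

**Lemma 4.** *Partition $(-H,H]$ into $k$ cells $I_1,\dots,I_k$ of equal length. For a step $e=(i,j,i')$ in (4.4), let $\bar\varrho_t=\sup_{I_t}|\varrho_e|$. Then*

$$\sum_{i,r}|\xi_{ir}|=O_P(1)\qquad\text{and}\qquad\sum_{t=1}^k\bar\varrho_t^{\,2}=O_P(k^{-1}).$$

*Proof.* We work on the event (4.2).

(i) *The minimum is small.* The choice

$$\xi_{ir}=\frac{Y_{(r)i}-Y_{(r-1)i}}{\theta_*},\qquad\gamma_e=\frac{w_e+Y_{(r_0)i}-Y_{(r_0)i'}}{\theta_*}$$

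satisfies the constraint. The variables $(r-1)(Y_{(r)i}-Y_{(r-1)i})$ are standard exponential, so the penalty in (4.4) is $O_P(k^{-1})$.

For $m\in M_{ij}$ we have $|Y_{mi}|,|Y_{mi'}|\le4H$. By (4.3), with probability tending to one all these ranks lie in $[r_0,r_1]$. The residual in (4.4) then equals $(Y_{mi'}-Y_{mi}-w_e)/\theta_*$. By Lemma 2(b), the absolute residuals sum to $O_P(k\eta)=O_P(k^{-1/2})$, so their squares sum to $O_P(k^{-1})$.

Hence the minimum of (4.4) is $O_P(k^{-1})$. The minimizer satisfies $\sum\xi_{ir}^4=O_P(k^{-3})$, and Hölder's inequality gives the first claim.

(ii) *Most cells are close to many observations.* Say that $I_t$ is *hit* if the first half contains an observation with $Y_m\in T_{ij}$, $Y_{mi}\in I_t$ and $Y_{mi'}\in I_t+w_e$. By Lemma 2(a), each observation hits a given cell with probability at least $c/n$. Thus $v$ given cells are all missed with probability at most $e^{-cv}$. For a small constant $c_0>0$, fewer than $c_0v$ of them are hit with probability at most

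$$\binom{v}{\lfloor c_0v\rfloor}e^{-c(1-c_0)v}\le e^{-cv/2}.$$

Consider a shortest block of consecutive cells that contains $I_t$ and in which a proportion of at least $c_0$ is hit. Let $N_t$ be its number of cells, with $N_t=k$ if there is no such block. With probability tending to one, the block of all $k$ cells qualifies, so these blocks exist for all $t$. Moreover $\mathbb P(N_t>v)\le e^{-cv/2}$, and therefore $\sum_tN_t^6=O_P(k)$.

(iii) *From observations to cells.* Let $z_t$ be the absolute fitted residual of one observation hitting $I_t$, with $z_t=0$ if there is none. By (i), $\sum_tz_t^2=O_P(k^{-1})$.

Let $\zeta_t$ be the total absolute size of the jumps of $g_i$ in $I_t$ and of $g_{i'}$ in $I_t+w_e$, and let $n_t$ be their number. Each $n_t$ is at most the sum of two binomial variables with bounded means. Applying Hölder's inequality within the cells and then across them gives

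$$\sum_t\zeta_t^3\le\Big(\sum_tn_t^9\Big)^{1/4}\Big(\sum_{i,r}\xi_{ir}^4\Big)^{3/4}=O_P(k^{-2}).$$

If $I_{t'}$ is hit and belongs to the block of $I_t$, then $\bar\varrho_t$ is at most $z_{t'}$ plus the sum of $\zeta$ over the block. Averaging over these $t'$ yields

$$\bar\varrho_t\le c_0^{-1}z^\star_t+N_t\,\zeta^\star_t,$$

where $\star$ denotes the largest average over blocks containing $t$. This maximal operator is bounded on $\ell^2$ and on $\ell^3$ (Hardy and Littlewood, 1930). Hence

$$\sum_t\bar\varrho_t^{\,2}\le C\sum_tz_t^2+C\Big(\sum_tN_t^6\Big)^{1/3}\Big(\sum_t\zeta_t^3\Big)^{2/3}=O_P(k^{-1}).\qquad∎$$

**Theorem 1.** *Assume (A1)–(A3) and $\theta(B)\ne0$ on $\mathcal K$. Let $k\to\infty$ with $k=O(k_n(3/2))$. Then*

$$\hat\kappa_a-\theta_a/\theta_*=O_P(k^{-3/2}),\qquad a=1,\dots,q.$$

*Moreover, $\hat B-B=O_P(\delta_n(1/2)+k^{-3/2})$, and $\hat B$ is within $O_P(k^{-3/2})$ of a rescaling of $B$.*

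*Proof.* Fix $p,p'$ and $e=(i,j,i')\in p$. Let $\Psi$ be the corresponding integral in (3.1), and $\hat\Psi$ the corresponding sum over $M'_{ij}$ in $\hat\Gamma$. We show that $\hat\Psi-\Psi=O_P(k^{-3/2})$. Put

$$\phi(x)=f_{\theta(p')}(x-v_{p,e})\,e^{-x}/b_{ij},\qquad\chi_m=\mathbf 1\{Y'_m\in T_{ij},\ Y'_{mi}\in(-H,H]\}.$$

Both $\phi$ and its estimated version are uniformly Lipschitz and supported in $[-H+2,H-2]$. They differ by $O_P(k^{-1/2})$, by Lemma 3. Applying (4.2) and (4.3) to the second half, we get

$$\hat\Psi=\frac1k\sum_m\chi_m\{\phi(Y'_{mi})+O_P(k^{-1/2})\}\,\hat\varrho_{em},$$

with the error term uniform in $m$.

Let $\mathbb E'$ denote expectation given the first half, which fixes $g$ and $\gamma$. We have $\hat\varrho_{em}-\varrho_e(Y'_{mi})=g_{i'}(Y'_{mi'})-g_{i'}(Y'_{mi}+w_e)$. Lemma 2(b), applied at each jump of $g_{i'}$, gives

$$\mathbb E'\,\frac1k\sum_m\chi_m|\hat\varrho_{em}-\varrho_e(Y'_{mi})|\le C\eta\sum_r|\xi_{i'r}|=O_P(k^{-3/2}).$$

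Each cell receives a bounded expected number of observations, so Lemma 4 also gives

$$\mathbb E'\,\frac1k\sum_m\chi_m|\varrho_e(Y'_{mi})|\le\frac Ck\sum_t\bar\varrho_t=O_P(k^{-1}).$$

It follows that

$$\hat\Psi=\frac1k\sum_m\chi_m\,\phi(Y'_{mi})\,\varrho_e(Y'_{mi})+O_P(k^{-3/2}).$$

The conditional variance of the main term is at most $Ck^{-2}\sum_t\bar\varrho_t^{\,2}=O_P(k^{-3})$. By Lemma 2(a) and integration by parts, its conditional mean differs from $\int\phi(x)\varrho_e(x)b_{ij}e^x\,dx=\Psi$ by at most $C\eta$ times the total variation of $\phi\varrho_e$. That variation is $O_P(1)$ by Lemma 4. Hence $\hat\Gamma-\Gamma=O_P(k^{-3/2})$.

Since $|\Psi|\le Ck^{-1}\sum_t\bar\varrho_t=O_P(k^{-1})$, the constraint on $\gamma$ gives $\Gamma(p_*,p_a)=1+O_P(k^{-1})$. By Proposition 1, $\Gamma(p_a,p_*)/\Gamma(p_*,p_a)=\theta_a/\theta_*$ exactly. This proves the first claim, and the second follows from Lemma 3.

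Finally, define $B^\dagger$ like $\hat B$, with $\theta_a/\theta_*$ in place of $\hat\kappa_a$. Then $\hat B-B^\dagger=O_P(k^{-3/2})$ and $\theta(B^\dagger)=(\tilde\theta_*/\theta_*)\,\theta(B)$. By Lemma 1, $B^\dagger$ is a rescaling of $B$ with probability tending to one. ∎

## 5 Minimax Rates

We call $\delta_n$ the *minimax rate* for a functional $\psi$ if two conditions hold. Some estimator has error $O_P(\delta_n)$ uniformly under (A3). And for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{B\in\mathcal K}\ \sup_{\mathbb P\in\mathcal P(B)}\mathbb P\big(|\hat\psi-\psi(B)|\ge c\delta_n\big)>0 .$$

The infimum is over all estimators. We first show that using more than the ranks cannot help.

### 5.1 Reduction to the Ranks

**Lemma 5.** *Let $\mathbb P_0\in\mathcal P(B)$ and $\mathbb P_1\in\mathcal P(B')$. Let $\mathrm{TV}$ be the total variation distance between the laws of the ranks of $n$ observations under $\mathbb P_0$ and $\mathbb P_1$. For every test between $\mathcal P(B)$ and $\mathcal P(B')$, the two maximal error probabilities sum to at least $1-\mathrm{TV}$.*

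*Proof.* Both classes are invariant under strictly increasing transformations of the components. We may therefore assume that the observations lie in $[0,1)^d$. Let $\varphi:\mathbb R^{nd}\to[0,1]$ be a test and $0<\varepsilon<1$. Choose $N$ so that, under either law, the $nd$ integers $iN+\lfloor NX_{mi}\rfloor$ are distinct with probability at least $1-\varepsilon$.

Let $\bar\varphi(z)$ be the average of $\varphi$ over $z+[0,1/2]^{nd}$. Colour each $nd$-element subset of $\mathbb N$ by the values of $\lfloor\bar\varphi/\varepsilon\rfloor$ on its $(nd)!$ arrangements. There are finitely many colours. By Ramsey's theorem, there are integers $z_1<z_2<\cdots$ all of whose $nd$-element subsets have the same colour.

With independent uniform variables $v_t$ on $[0,1/2]$, define the strictly increasing maps

$$\Phi_i(x)=z_t+v_t+\frac{\varepsilon x}{2nd},\qquad t=iN+\lfloor Nx\rfloor .$$

Suppose the $nd$ integers are distinct. The average of $\varphi(\Phi(X))$ over $v$ is then within $\varepsilon$ of $\bar\varphi$ at an arrangement of the $z_t$. The order of this arrangement is determined by the ranks, so the average is within $2\varepsilon$ of a $[0,1]$-valued function of the ranks.

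Hence some realization of $v$ satisfies $\mathbb E_1\varphi(\Phi(X))-\mathbb E_0\varphi(\Phi(X))\le\mathrm{TV}+6\varepsilon$. The transformed laws belong to the respective classes, and $\varepsilon$ is arbitrary. ∎

### 5.2 Least Favourable Distributions

Fix $B\in\mathcal B_S$; constants may now depend on $B$. Let $J$ be uniform on $\{1,\dots,D\}$, and let $V,V'_1,\dots,V'_d$ be uniform on $(0,1)$, all independent. Given increasing homeomorphisms $h_{ij}$ of $[0,1]$, put $X_i=-W_i$, where

$$W_i=\begin{cases}h_{iJ}(V)/b_{iJ},&(i,J)\in S,\\ V_i'+1/\min_Sb,&(i,J)\notin S.\end{cases} \tag{5.1}$$

Let $\mathbb P_0$ be the law obtained when all $h_{ij}$ are the identity.

**Lemma 6.** *Let $B'\in\mathcal B_S$ and $\|B'-B\|\le C_0s$. Suppose that for all $(i,j)\in S$:*

- *$h_{ij}(v)=v$ for $v\ge2\tau$, and $|h_{ij}(v)-v|\le C_0s\tau$ for all $v$;*
- *$h_{ij}^{-1}(b_{ij}x)=b'_{ij}\,\zeta_i(x)$ for $0\le x\le\tau/2$, with functions $\zeta_i$ not depending on $j$.*

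*There is $c>0$, not depending on $s$ or $\tau$, such that the law (5.1) belongs to $\mathcal P(B')$ whenever $\tau\le c$ and $s\le c\tau^\rho$. In particular, $\mathbb P_0\in\mathcal P(B)$.*

*Proof.* Sums and maxima below are restricted to $S$. For $x\le1$,

$$\mathbb P(W_i\le x)=\frac1D\sum_jh_{ij}^{-1}(b_{ij}x)=\frac xD+O(s\tau),$$

and this equals $1/D$ at $x=1$. For $u\in[0,t_0]^d$, let $x_i\in[0,1]$ be the $u_i$-quantile of $W_i$. Then

$$\mathbb P(U_i\le u_i\text{ for some }i)=\frac1D\sum_j\max_ih_{ij}^{-1}(b_{ij}x_i).$$

If $\|u\|\le\tau/(4D)$, then $x_i\le\tau/2$ and $\zeta_i(x_i)=Du_i$, so this probability equals $\ell_{B'}(u)$. Otherwise it equals $\ell_B(u)+O(s\tau)=\ell_{B'}(u)+O(s\|u\|)$. For small $c$, the remainder is at most $L\|u\|^{1+\rho}$. ∎

Our main perturbation is

$$h_{ij}(v)=v+\lambda_{ij}\Lambda(v),\qquad\Lambda(v)=\min\{v,(2\tau-v)_+\},\qquad|\lambda_{ij}|\le s\le\tfrac12. \tag{5.2}$$

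It satisfies the hypotheses of Lemma 6, with $B'$ the row normalization of $(b_{ij}/(1+\lambda_{ij}))$. Call the resulting law $\mathbb P_1$, and put $k=n\tau$.

**Proposition 2.** *(a) For the perturbation (5.2), $\mathrm{TV}\le Csk^2$.*

*(b) Suppose that only one entry $\lambda_{ij}=s$ is nonzero. Suppose also that $b_{ij}b_{lj'}\ne b_{ij'}b_{lj}$ whenever $l\ne i$, $j'\ne j$ and all four entries are positive. Let $k\to\infty$ through integers. There is $c>0$ such that $s\le ck^{-3/2}$ implies $\mathrm{TV}\le1/2$ for large $n$.*

*Proof.* (a) Use the same variables $J_m,V_m,V_m'$ under both laws. The order of observations $m$ and $m'$ in row $l$ can change only if $\min(V_m,V_{m'})\le2\tau$ and $|V_m/b_{lJ_m}-V_{m'}/b_{lJ_{m'}}|\le Cs\tau$. This has probability $O(s\tau^2)$. Now sum over rows and pairs.

(b) Let $\varepsilon$ be small with $1/\varepsilon$ an integer, and divide $(0,1)$ into cells of length $\varepsilon/n$. Constants do not depend on $\varepsilon$. For large $n$ we have $s\tau\le\varepsilon/n$.

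Condition on all $J_m$, all $V'_m$, and the cell of each $V_m$. This information has the same law under both hypotheses. Given it, the $V_m$ are independent and uniform on their cells.

(i) *Decomposition into clusters.* Join $m$ and $m'$ if their comparison in some row is not constant as $V_m,V_{m'}$ vary over their cells and $\lambda_{ij}$ varies over $[0,s]$. The connected components are called clusters. The ranks are determined by the comparisons within the clusters, and different clusters are conditionally independent.

Given $(J_m,V_m)$, another observation is joined to $m$ with probability at most $C\varepsilon/n$. Let $N_m$ be the size of the cluster of $m$. Counting labelled trees gives

$$\mathbb P(N_m\ge N\mid V_m)\le\binom{n-1}{N-1}N^{N-2}\Big(\frac{C\varepsilon}n\Big)^{N-1}\le(eC\varepsilon)^{N-1}.$$

For small $\varepsilon$, therefore, $\mathbb E[N_m^6\mid V_m]\le C$.

(ii) *The comparisons that move.* Since $h_{ij}$ is increasing, the perturbation affects only comparisons in row $i$ between some $m$ with $J_m=j$ and $V_m\le2\tau$, and some $m'$ with $J_{m'}=j'\ne j$. Call such a comparison *moving* if it is not constant in the sense of (i).

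Suppose that, for a moving comparison, the comparison of $m$ and $m'$ in another row $l$ is also not constant. Then $V_{m'}$ is within $C\varepsilon/n$ of both $V_mb_{ij'}/b_{ij}$ and $V_mb_{lj'}/b_{lj}$. The two ratios differ, so $V_m\le C\varepsilon/n$. We exclude the event that a cell this close to zero is occupied, which has probability at most $C\varepsilon$.

(iii) *One moving comparison.* In a cluster of size $N$ there are at most $N^2$ moving comparisons. Switch them from $\lambda_{ij}=0$ to $\lambda_{ij}=s$ one at a time, and consider the switch for $(m,m')$.

Condition on the $V$'s of the other members. Comparisons with these members divide the product of the cells of $m$ and $m'$ into at most $(dN)^2$ rectangles. By (ii), all comparisons are determined by the rectangle containing $(V_m,V_{m'})$ and by its position relative to the line

$$V_{m'}=\frac{b_{ij'}}{b_{ij}}\{V_m+t\Lambda(V_m)\},$$

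where $t$ changes from $0$ to $s$. This is a straight line over the cell of $m$, since $\tau$ is a multiple of the cell length. Its slope lies in $[1/C,C]$, and it moves with speed at most $C\tau$.

Let $a(t)$ be the area of the part of one rectangle on a given side of the line. If the line crosses the rectangle in a segment of length $x$, then $|a'(t)|\le C\tau x$. Each side contains a right triangle with this segment as hypotenuse, so $a(t)\ge x^2/C$. Hence $|\sqrt{a(s)}-\sqrt{a(0)}|\le Cs\tau$.

The pair $(V_m,V_{m'})$ has density $(n/\varepsilon)^2$. Summing over rectangles and sides, the squared Hellinger distance caused by one switch is at most $CN^2(sk/\varepsilon)^2$.

(iv) *Summation.* By the triangle inequality, the squared Hellinger distance for the cluster is at most $CN^6(sk/\varepsilon)^2$. It vanishes unless some member has $V_m\le2\tau$. Squared Hellinger distances are subadditive over independent clusters, and $\mathbb E\sum_mN_m^6\mathbf 1\{V_m\le2\tau\}\le Ck$ by (i). Therefore

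$$\mathrm{TV}\le C\varepsilon+Csk^{3/2}/\varepsilon .$$

Choose first $\varepsilon$ and then $c$ small. ∎

### 5.3 The Two Rates of Estimation

**Theorem 2.** *Assume (A1)–(A3) and $\theta(B)\ne0$ on $\mathcal K$. Let $\psi$ be continuously differentiable on an open neighbourhood $\mathcal O$ of $\mathcal K$ in $\mathcal B_S$.*

*(a) If $\psi$ is not scale-free at some interior point of $\mathcal K$, its minimax rate is $n^{-\rho/(1+2\rho)}$.*

*(b) If $\psi$ is scale-free throughout $\mathcal O$ and has a nonzero derivative at some interior point of $\mathcal K$, its minimax rate is $n^{-3\rho/(3+2\rho)}$.*

*In both cases the rate is attained by $\psi(\hat B)$, with $\hat B$ from Algorithm 1 and $k=k_n(3/2)$.*

*Proof.* The upper bound in (a) follows from Theorem 1. For (b), join $B$ to $B^\dagger$ by the row normalizations of $(b_{ij}^{1-t}(b^\dagger_{ij})^t)$, $0\le t\le1$. This path consists of rescalings of $B$ and lies in $\mathcal O$ with probability tending to one. On that event $\psi(B^\dagger)=\psi(B)$, so $\psi(\hat B)-\psi(B)=O_P(k^{-3/2})$.

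For the lower bounds, by Lemma 5 it suffices to find $B,B'\in\mathcal K$ and laws in their classes with $\mathrm{TV}\le1/2$, such that $|\psi(B')-\psi(B)|$ has the stated order.

(a) Choose an interior point $B$ and numbers $\lambda_0,\dots,\lambda_D$ such that $\psi$ has a nonzero derivative at $s=0$ along $B'=B^{\beta,\sigma}$, where $\beta=1+s\lambda_0$ and $\sigma_j=1+s\lambda_j$. In (5.1) take $h_{ij}=h_j$, where

$$h_j^{-1}(v)=\tau\sigma_j(v/\tau)^{\beta},\qquad 0\le v\le\tau,$$

and $h_j^{-1}$ is linear on $[\tau,2\tau]$ and the identity beyond. The hypotheses of Lemma 6 hold.

This perturbation only replaces the uniform law of $V$ given $J=j$ by the law with distribution function $h_j^{-1}$. The $\chi^2$-divergence between the two is $O(s^2\tau)$, so $\mathrm{TV}\le Cs\sqrt{n\tau}$. Take $\tau=k_n(1/2)/n$ and $s=c\,\delta_n(1/2)$ with $c$ small.

(b) The derivative of $\psi$ is nonzero on an open subset of $\mathcal K$. Choose $B$ in this set so that no $2\times2$ minor with four positive entries vanishes. The directions obtained by changing one entry and normalizing its row span the tangent space of $\mathcal B_S$. Hence there is an entry $(i,j)$ for which the perturbation in Proposition 2(b) gives $|\psi(B')-\psi(B)|\ge cs$ for small $s$. Take $\tau=k_n(3/2)/n$ and $s=c\,\delta_n(3/2)$ with $c$ small, and apply Lemma 6 and Proposition 2(b). ∎

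**Remark 2.** If $\mathcal K$ has nonempty interior and $\mathcal O$ is connected, every nonconstant real-analytic $\psi$ falls under (a) or (b). Each coefficient $b_{ij}$ that is not identically one falls under (a).

## 6 Structure Learning

Let $\mathcal K$ now consist of recursive matrices. The ancestral relation is recovered as in Remark 1. It remains to decide whether an ancestor acts directly or only through other nodes.

Define the *margin* $\Delta(B)$ as the smallest $\Delta_{ilj}$ over all edges $j\to i$ of the minimum ML DAG and all $l\in\mathrm{de}(j)\cap\mathrm{an}(i)$. Put $\Delta(B)=\infty$ if there is no such triple.

Suppose a max-weighted path from $j$ to $i$ passes through $l$. Then shocks from $j$ and from $l$ arrive at node $i$ in the same order in which they appear at node $l$. A stronger direct edge reverses some pairs, and there are of order $k^2$ pairs to inspect.

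**Algorithm 2** (Estimation of the minimum ML DAG). For $j\in\mathrm{an}(i)$, keep the edge $j\to i$ if and only if, for every $l\in\mathrm{de}(j)\cap\mathrm{an}(i)$, there are $m\in M_{lj}$ and $m'\in M_{ll}$ with

$$(R_{ml}-R_{m'l})(R_{mi}-R_{m'i})<0. \tag{6.1}$$

**Theorem 3.** *Assume (A1)–(A3), let $\Delta_n\downarrow0$, and restrict $B$ to $\{B\in\mathcal K:\Delta(B)\ge\Delta_n\}$.*

*(a) Suppose that $\Delta_n\,n^{2\rho/(2+\rho)}\to\infty$. Choose $k$ with $k^2\Delta_n\to\infty$ and $k^2\eta\to0$, for example $k=\lceil\Delta_n^{-1/4}k_n(2)^{1/2}\rceil$. Then Algorithm 2 returns the minimum ML DAG with probability tending to one, uniformly.*

*(b) Suppose that $\Delta_n\,n^{2\rho/(2+\rho)}\to0$. Suppose also that $\mathcal K$ contains all recursive matrices in $\mathcal B_S$ near some $B^0$ whose minimum ML DAG is not transitively closed. Then the maximal error probability of any estimator of the minimum ML DAG is at least $1/2-o(1)$.*

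*Proof.* (a) Fix $(i,l,j)$ and consider the steps $e=(l,j,i)$ and $e'=(l,l,i)$. Their weights satisfy $w_{e'}-w_e=\Delta_{ilj}$. We show that, with probability tending to one, no pair satisfies (6.1) when $\Delta_{ilj}=0$, and some pair does when $\Delta_{ilj}\ge\Delta_n$. We work on the event (4.2).

Let $\Delta_{ilj}=0$ and put $E_m=|Y_{mi}-Y_{ml}-w_e|$. Then (6.1) implies $|Y_{ml}-Y_{m'l}|\le2\max(E_m,E_{m'})$. The density of $Y_l$ is at most $Ck/n$ on $(-3H,3H]$. By independence and Lemma 2(b), the expected number of such pairs with $Y_m\in T_{lj}$ and $Y_{m'}\in T_{ll}$ is at most

$$Cn^2\cdot\frac kn\cdot\frac{k\eta}n=Ck^2\eta\to0 .$$

Now let $\Delta_{ilj}\ge\Delta_n$ and put $h=\min(\Delta_n,1/k)/2$. Then $k^2h\to\infty$ and $\eta=o(h)$. In $(-H,H]$ choose of order $1/h$ disjoint pairs of intervals $I'_t$ and $I_t=I'_t+h$, each of length $h$. Let $N$ count the pairs $(m,m')$ such that, for some $t$,

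$$Y_m\in T_{lj},\quad Y_{ml}\in I_t,\quad Y_{mi}\in I_t+w_e,\qquad\text{and}\qquad Y_{m'}\in T_{ll},\quad Y_{m'l}\in I'_t,\quad Y_{m'i}\in I'_t+w_{e'} .$$

Since $\Delta_{ilj}\ge2h$, every such pair has $Y_{m'l}<Y_{ml}$ and $Y_{m'i}>Y_{mi}$, and so satisfies (6.1).

By Lemma 2(a), each of the two events has probability of order $kh/n$. Thus $\mathbb EN$ is of order $k^2h$ and tends to infinity. Pairs with disjoint indices are independent, and no observation lies in both $T_{lj}$ and $T_{ll}$. Hence $\mathrm{Var}\,N\le(1+Ckh)\,\mathbb EN\le C\,\mathbb EN$. Chebyshev's inequality gives $\mathbb P(N=0)\to0$.

(b) Choose $j\in\mathrm{an}(i)$ such that $j\to i$ is not in the minimum ML DAG of $B^0$. Represent $B^0$ on that DAG with edge weights $b^0_{i'l}/b^0_{ll}$, and add the edge $j\to i$ with weight $e^{\Delta_n}b^0_{ij}/b^0_{jj}$.

Every coefficient is then multiplied by a factor in $[1,e^{\Delta_n}]$. The entry $(i,j)$ is multiplied by exactly $e^{\Delta_n}$. The diagonal is unchanged, as are the entries $(i,l)$ and $(l,j)$ for $l\in\mathrm{de}(j)\cap\mathrm{an}(i)$. Let $B'$ be the row normalization of the new matrix.

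Each $\Delta_{ilj}$ of the new edge has increased by $\Delta_n$, and those of the old edges have changed by $O(\Delta_n)$. For large $n$, therefore, $B^0$ and $B'$ both lie in $\mathcal K$ and have margin at least $\Delta_n$, while their minimum ML DAGs differ.

The matrix $B'$ arises from $B^0$ by a perturbation (5.2) with $s=\Delta_n$. Take $\tau=(s/c)^{1/\rho}$, so that Lemma 6 applies. By Proposition 2(a),

$$\mathrm{TV}\le Cn^2\Delta_n^{1+2/\rho}\to0 .$$

Lemma 5 completes the proof. ∎

## 7 Conclusions

With unknown margins, an extreme Bayesian network is learned at three different speeds. The classical rate is the cost of not knowing the tails of the innovations. The structural coefficients up to rescaling can be estimated with an error of order $k^{-3/2}$, and direct edges can be detected down to margins of order $k^{-2}$.

The dimension is fixed throughout, and the optimal choices of $k$ depend on $\rho$. The lower bounds concern the tail class (2.2), so faster rates may be possible if the structural equations hold exactly in the whole distribution. Adaptation to $\rho$, the limit law of $\hat\kappa_a$, and the performance of the algorithms in finite samples remain open.
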